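# How small can a two-dimensional random projection be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-dimensional random projection replaces an image $X$ by the $m\times m$ matrix $AXB^T$. We determine exactly when this map distinguishes all images with at most $s$ nonzero entries, at most $k$ of them in each row and column. The smallest admissible $m$ is $2k+\lfloor s/2k\rfloor$ for $s<4k^2$, and $\max\{4k,\lceil\sqrt{2s}\rceil\}$ otherwise. Gaussian matrices attain it with probability one. In particular, once $s\ge 8k^2$, the Kronecker structure costs nothing compared with an unstructured map onto $\mathbb R^{m\times m}$. For the class $s=k^2$ considered by Eftekhari, Babaie-Zadeh and Abrishami Moghaddam, the threshold is $\lfloor 5k/2\rfloor$, and $\ell_0$ minimization attains it. The proofs rest on a description of the sparse vectors in the kernel of a generic Kronecker product, which also yields a sharp minimum degree condition for low-rank matrix completion.

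*Keywords:* Random projection; Kronecker product; Spark; Sparse signal reconstruction

## 1. Introduction

A dense random projection of an image is expensive to store and to apply. Two-dimensional random projection (2D-RP) avoids this expense by acting on rows and columns separately, so that an $n\times n$ image $X$ is observed through $Y=AXB^T$ with $A,B\in\mathbb R^{m\times n}$. Eftekhari, Babaie-Zadeh and Abrishami Moghaddam [1] studied this scheme on three classes of images with at most $k^2$ nonzero entries. In $\Sigma_k^1$ these entries lie in a $k\times k$ submatrix, in $\Sigma_k^2$ each row and column holds at most $k$ of them, and in $\Sigma_k^3$ they are unrestricted. The sufficient condition given in [1] for all three classes is $m\ge Ck^2\log^2(n/k)$.

For an unstructured projection, exactly $2s$ measurements are needed to identify every $s$-sparse signal. We ask for the corresponding exact count for 2D-RP. For $\Sigma_k^1$ it is easily seen to be $m=2k$, and for $\Sigma_k^3$ the spark formula of Jokar and Mehrmann [2] gives $m=2k^2$. For the middle class, the question does not seem to have been raised.

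The closest sketching result is that of Dasarathy, Shah, Bhaskar and Nowak [3]. They recover a given matrix with $k$ nonzeros per row and column by $\ell_1$ minimization, with high probability, from $m=O(\sqrt{kn}\log n)$. Graia [4] recovers arbitrary sparse matrices from logarithmically many two-sided sketches. These results come with efficient algorithms, but they lose logarithmic or larger factors and do not locate the threshold.

Our question amounts to deciding which sets of tensors $a_i\otimes b_j$ are independent for generic vectors $a_i,b_j$. Brakensiek, Dhar, Gao, Gopi and Larson [5] characterized these sets when one factor has dimension at most three, and showed that the problem is dual to bipartite rigidity and matrix completion. We prove that, in every dimension $m$, any $m^2$ of these tensors are independent if no vector is used more than $m/2$ times. This is the bipartite counterpart of a conjecture of Krivelevich, Lew and Michaeli on graph rigidity [6]. In the corresponding dense range of that conjecture, recent work treats graphs whose complements have maximum degree two [7].

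We then show that sparse vectors in the kernel are covered by few rows and columns. Statements of this kind are known for random codes over finite fields [8,9], with small constants that depend on $m/n$. For generic matrices we obtain a sharp range, with no dependence on $n$.

Section 2 recalls the one-dimensional count. Section 3 states the results on the kernel, and Section 4 applies them to reconstruction and completion. Section 5 gives examples that mark the limits of the theorems. The proofs are in the appendices.

## 2. 1D random projection

Write $\|x\|_0$ for the number of nonzero entries of a vector or matrix. The *spark* of a matrix is the least value of $\|x\|_0$ over the nonzero vectors in its kernel [10]. A matrix is injective on $s$-sparse vectors if and only if its spark exceeds $2s$.

**Definition 1.** A real matrix, or a pair of real matrices, is *generic* if all its entries together are algebraically independent over $\mathbb Q$.

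Random matrices with a joint density, such as Gaussian matrices, are generic with probability one. Orthonormalizing the rows does not change the kernel, so our results also cover uniformly random orthoprojectors.

A generic $m\times n$ matrix with $m<n$ has spark $m+1$, the largest possible value. Hence $2s$ measurements are necessary and sufficient for $s$-sparse vectors.

We shall often use the following *rank principle*, which follows by considering minors. A matrix whose entries are polynomials in $(A,B)$ over $\mathbb Q$ has the same rank at all generic pairs, and no larger rank at any other pair.

## 3. 2D random projection

Let $A\in\mathbb R^{m_1\times n}$ and $B\in\mathbb R^{m_2\times n}$ have columns $a_i$ and $b_j$, where $1\le m_1,m_2<n$. Put $\mu_1=m_1+1$ and $\mu_2=m_2+1$. In the square case we drop the subscripts.

**Definition 2.** A *line* is a row or a column, and a *cell* is a position $(i,j)$. For integers $1\le k\le s\le nk$, let $\Sigma(s,k)$ be the set of $n\times n$ images with at most $s$ nonzero entries, at most $k$ of them in each line. A *null image* is a matrix $Z\neq0$ with $AZB^T=0$. A set of lines *covers* $Z$ if it contains every nonzero entry of $Z$.

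Thus $\Sigma_k^2=\Sigma(k^2,k)$. Since $AZB^T=\sum Z_{ij}a_ib_j^T$, any $m_1m_2+1$ cells carry a null image. Our first result, proved in Appendix A, says that for images with moderately sparse lines this is the only obstruction.

**Theorem 1.** *Let $(A,B)$ be generic, and let $d_1,d_2>0$ be real numbers with*
$$\frac{d_1}{m_1}+\frac{d_2}{m_2}\le1. \tag{1}$$
*Then every null image with at most $d_1$ nonzeros in each column and at most $d_2$ in each row has more than $m_1m_2$ nonzeros.*

When the lines may be more than half full, a second obstruction appears. Take nonzero vectors $u\in\ker A$ and $v\in\ker B$ with $\mu_1$ and $\mu_2$ nonzero entries. Split them into parts with disjoint supports, $u=u'+u''$ and $v=v'+v''$. Since $Au'=-Au''$ and $Bv'=-Bv''$, the matrix
$$Z=u'v'^T-u''v''^T \tag{2}$$
is a null image. It occupies two rectangles that have no line in common. This dependency is known; see [5, Example 1.4]. The next theorem, proved in Appendix B, restricts the shape of all sparse null images.

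**Theorem 2.** *Let $(A,B)$ be generic, let $Z$ be a null image, and put $w=\|Z\|_0$.*

*(a) If $w<\mu_1\mu_2/2$, then $Z$ is covered by $\rho<\mu_1/2$ rows and $\gamma<\mu_2/2$ columns with the following property. Each of these rows has at least $\mu_2-\gamma$ nonzeros outside these columns, and each of these columns has at least $\mu_1-\rho$ nonzeros outside these rows. In particular,*
$$w\ge\rho(\mu_2-\gamma)+\gamma(\mu_1-\rho)=\tfrac12\big[\mu_1\mu_2-(\mu_1-2\rho)(\mu_2-2\gamma)\big]. \tag{3}$$

*(b) If $w\le m_1m_2$, then $Z$ is covered by at most $2(m_1+m_2)-4\sqrt{m_1m_2-w+1}$ lines. In the square case this number is less than $4w/m$.*

Neither range of $w$ can be extended in general. For odd $m$, splitting $u$ and $v$ evenly in (2) gives $w=\mu^2/2$, and covering this image takes $\mu$ lines. For $n>m^2$, there is a null image on $m^2+1$ diagonal cells, and covering it takes $m^2+1$ lines.

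Theorem 2 implies that the images (2) are extremal, as shown in Appendix C.

**Theorem 3.** *Let $(A,B)$ be generic, and let $d_1,d_2$ be integers with $m_i/2<d_i\le m_i$. Among null images with at most $d_1$ nonzeros per column and at most $d_2$ per row, the least number of nonzeros is*
$$d_1(\mu_2-d_2)+d_2(\mu_1-d_1).$$

For square projections and large $n$, the spark of $B\otimes A$ restricted to images with at most $d$ nonzeros per line is therefore known for every $d$:
$$\begin{cases}m^2+1,& 1\le d\le m/2,\\ 2d(m+1-d),& m/2<d\le m,\\ m+1,& d>m.\end{cases}$$
The last case is the formula of [2]. Note that the value drops by about one half as $d$ passes $m/2$.

## 4. Applications of 2D random projection

### 4.1. Sparse 2D-signal reconstruction

We say that $(A,B)$ *identifies* a class if $X\mapsto AXB^T$ is injective on it. Define
$$m^*(s,k)=\begin{cases}2k+\lfloor s/(2k)\rfloor,& s<4k^2,\\ 4k,& 4k^2\le s\le 8k^2,\\ \lceil\sqrt{2s}\,\rceil,& s>8k^2.\end{cases} \tag{4}$$
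The following theorem answers the question in the title. Its proof is in Appendix D.

**Theorem 4.** *(a) Let $m_1=m_2=m$. If $m\ge m^*(s,k)$, every generic pair identifies $\Sigma(s,k)$. If $m<m^*(s,k)$, no pair does.*

*(b) Every generic pair identifies $\Sigma_k^2$ if*
$$\min(m_1,m_2)\ge2k\quad\text{and}\quad m_1+m_2\ge5k-1,$$
*and otherwise no pair does.*

By (b), the cheapest projection for $\Sigma_k^2$ has size $2k\times(3k-1)$, which is not square when $k\ge2$. It uses exactly $3-1/k$ times as many measurements as an unstructured projection. Table 1 compares square projections. Its first row holds because a difference of two members of $\Sigma_k^1$ lies in a $2k\times2k$ submatrix, while for $m<2k$ an even split in (2) produces such a difference.

**Table 1.** Least $m$ for which $m^2$ measurements identify the class, for large $n$.

| Class | Unstructured | 2D-RP |
|---|---|---|
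| $\Sigma_k^1$ | $\lceil\sqrt2\,k\rceil$ | $2k$ |
| $\Sigma_k^2$ | $\lceil\sqrt2\,k\rceil$ | $\lfloor5k/2\rfloor$ |
| $\Sigma_k^3$ | $\lceil\sqrt2\,k\rceil$ | $2k^2$ [2] |
| $\Sigma(s,k)$, $s\ge8k^2$ | $\lceil\sqrt{2s}\rceil$ | $\lceil\sqrt{2s}\rceil$ |

The decoder analyzed in [1] is
$$\mathcal P_0:\qquad \min\|X'\|_0\quad\text{subject to}\quad AX'B^T=AXB^T.$$
We say that it *recovers* $X$ if $X$ is the unique minimizer. The competitors $X'$ may have dense lines, so recovery does not follow from Theorem 4. The next result is proved in Appendix E.

**Theorem 5.** *Let $m_1=m_2=m$.*

*(a) Suppose that $s\le4k^2$ or $s\ge32k^2$. If $(A,B)$ is generic and $m\ge m^*(s,k)$, then $\mathcal P_0$ recovers every member of $\Sigma(s,k)$.*

*(b) Let $k\ge2$. Fix $X\in\Sigma_k^2$, and then draw $(A,B)$ from a distribution with a density. If $m\ge\lfloor3k/2\rfloor$, then $\mathcal P_0$ recovers $X$ with probability one. If $m<\lfloor3k/2\rfloor$, some member of $\Sigma_k^2$ is recovered for no pair $(A,B)$.*

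Thus $\mathcal P_0$ needs exactly $m=\lfloor5k/2\rfloor$ for all of $\Sigma_k^2$ simultaneously, and exactly $m=\lfloor3k/2\rfloor$ for an arbitrary member fixed in advance.

### 4.2. Low-rank matrix completion

A set of observed cells is *finitely completable in rank $r$* if its entries determine a generic $n\times n$ matrix of rank $r$ up to finitely many choices. By the duality in [5, Theorem 1.1(3)], this holds exactly when the unobserved cells carry no null image for a generic pair with $m=n-r$. At least $r(2n-r)=n^2-m^2$ observations are necessary.

**Corollary 1.** *Let $1\le r<n$. Every set of at least $r(2n-r)$ cells with at least $\lceil(n+r)/2\rceil$ cells in each line is finitely completable in rank $r$. For $r\le n-3$, the bound on lines cannot be lowered by one.*

*Proof.* At most $m^2$ cells are unobserved, at most $m/2$ of them in each line, so Theorem 1 applies. For sharpness, Theorem 3 with $d_1=d_2=\lfloor m/2\rfloor+1$ gives a null image on at most $\mu^2/2$ cells, and $\mu^2/2\le m^2$ for $m\ge3$. Observe all the other cells. ∎

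## 5. Examples

In this section $(A,B)$ is generic and $n$ is large enough for the constructions.

### 5.1. Two images with the same projection

Let $k=2$ and $m=4$. One instance of (2) is
$$Z=\begin{pmatrix}u_1v_1&0&0&0&0\\u_2v_1&0&0&0&0\\u_3v_1&0&0&0&0\\u_4v_1&0&0&0&0\\0&-u_5v_2&-u_5v_3&-u_5v_4&-u_5v_5\end{pmatrix}.$$
Let $X$ keep two nonzero entries of the first column and two of the last row. Then $X$ and $X-Z$ both lie in $\Sigma_2^2$ and have the same projection. On the other hand, $\Sigma_4^1$ contains no null image. Hence the second condition in [1, Theorem 6] should be read with $\Sigma_{2k}^2$ in place of $\Sigma_{2k}^1$.

### 5.2. Unequal row and column bounds

Let $m_1=\ell p$ and $m_2=\ell q$ with $\ell\ge2$. Take $\ell$ rectangles of size $p\times(m_2-q)$, no two sharing a line. Add a new row to the first and a new column to the second.

The $\ell$ spans of the corresponding vectors $b_j$ have total codimension $m_2-1$. They therefore share a nonzero vector $Bv_1=\dots=Bv_\ell$, where $v_e$ is supported on the columns of rectangle $e$. The $m_1+1$ rows carry a vector $u_1+\dots+u_\ell\in\ker A$, split in the same way. Then $\sum_e u_ev_e^T$ is a null image with $(1-1/\ell)m_1m_2+O(m_1+m_2)$ nonzeros, and it violates (1) by at most $1/m_1+1/m_2$. So (1) is asymptotically sharp at each point $(1/\ell,1-1/\ell)$.

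### 5.3. Failure of $\mathcal P_0$ in the middle range

Some restriction on $s$ is needed in Theorem 5(a). Let $k\ge5$, $s=8k^2$ and $m=m^*(s,k)=4k$. Take one square of side $3k+1$ and four of side $k$, no two sharing a line. By (2), each small square together with the large one carries a null image. A suitable linear combination $Z$ of these four images is nonzero on every cell of the five squares.

Let $X$ be the restriction of $Z$ to the small squares and to $k$ cyclic diagonals of the large one. Then $X\in\Sigma(s,k)$ and $\|X\|_0=7k^2+k$. The image $X-Z$ has the same projection and only $(3k+1)(2k+1)<7k^2+k$ nonzeros.

## 6. Conclusions

Formula (4) gives the exact size of a square two-dimensional projection that identifies images with sparse rows and columns. For small $s$ the obstruction is a pair of rectangles, and for $s\ge8k^2$ it is only the number of measurements.

These results concern noiseless identification with continuous random matrices. They provide neither a stability bound nor an efficient decoder, and they do not cover Bernoulli matrices. We have not determined the threshold of $\mathcal P_0$ for $4k^2<s<32k^2$, or the restricted spark for the unequal parameters that fall under neither Theorem 1 nor Theorem 3.

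## Appendix A. Proof of Theorem 1

We count parameters according to the rank of a generic solution of a linear system, as in Schofield's work on quivers [11]. Lemma 2 below is an algebraic version of Shearer's entropy inequality [12].

For finite lists $u,v$ of real numbers, let $h(u)$ be the transcendence degree of $\mathbb Q(u)$ over $\mathbb Q$, and put $h(u\mid v)=h(u,v)-h(v)$. A subspace is treated as the list of entries of its reduced echelon basis. We use three standard facts.

- **(H1)** $h(u,v\mid z)=h(u\mid z)+h(v\mid u,z)$, and $0\le h(u\mid v,z)\le h(u\mid z)$.
- **(H2)** A $p$-dimensional subspace $L$ of $\mathbb R^g$ has $h(L)\le p(g-p)$.
- **(H3)** If a subspace $U$ is defined by linear equations over $\mathbb Q(v)$, then $h(u\mid v)\le\dim U$ for all $u\in U$, with equality for some $u\in U$.

Let $(A,B)$ be generic and let $G$ be a set of cells. Call $M\in\mathbb R^{m_1\times m_2}$ an *annihilator* of $G$ if $a_i^TMb_j=0$ for all $(i,j)\in G$. Suppose that the annihilators form a space of dimension $c\ge1$. By (H3), we may choose one with $h(M\mid A,B)=c$. Put
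$$t=\operatorname{rank}M\ge1,\qquad K=\ker M^T,\qquad \xi=h(K\mid A).$$
For each column $j$, put
$$I_j=\{i:(i,j)\in G\},\qquad g_j=|I_j|,\qquad p_j=\dim\operatorname{span}\{M^Ta_i:i\in I_j\},$$
and let $P=\sum_jp_j$.

**Lemma 1.** $P+c\le tm_2+\xi\le t(m_1+m_2-t)$.

*Proof.* We have $h(M,B\mid A)=m_2n+c$. Each $b_j$ satisfies $p_j$ independent linear equations over $\mathbb Q(M,A)$, so $h(B\mid M,A)\le m_2n-P$. Hence $h(M\mid A)\ge P+c$.

The columns of $M$ lie in the $t$-dimensional space $K^\perp$. Therefore $h(M\mid A)\le\xi+h(M\mid K)\le\xi+tm_2$. Finally, $\xi\le t(m_1-t)$ by (H2). ∎

**Lemma 2.** *If every row contains at most $d$ cells of $G$, then*
$$\xi\le t(m_1-t)-\frac1d\sum_j(g_j-p_j)(t-p_j).$$

*Proof.* Let $\epsilon_i=m_1-h(a_i\mid K,a_1,\dots,a_{i-1})\ge0$. By (H1) and (H2),
$$\sum_i\epsilon_i=h(A)-h(A\mid K)=h(K)-\xi\le t(m_1-t)-\xi. \tag{5}$$

Let $A_j$ be the submatrix of $A$ with columns in $I_j$. Applying the chain rule within $I_j$, and using that further conditioning cannot increase $h$, we get
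$$h(A_j\mid K)\ge\sum_{i\in I_j}(m_1-\epsilon_i).$$

On the other hand, $L=\{u\in\mathbb R^{g_j}:A_ju\in K\}$ has dimension $g_j-p_j$. The $m_1\times g_j$ matrices that map $L$ into $K$ form a space of dimension $m_1g_j-t(g_j-p_j)$. By (H2) and (H3),
$$h(A_j\mid K)\le h(L)+h(A_j\mid L,K)\le p_j(g_j-p_j)+m_1g_j-t(g_j-p_j).$$
Comparing the two bounds gives $\sum_{i\in I_j}\epsilon_i\ge(g_j-p_j)(t-p_j)$. Now sum over $j$. Each $\epsilon_i$ occurs at most $d$ times, so (5) completes the proof. ∎

*Proof of Theorem 1.* Increasing $d_1$ if necessary, write $d_1=\alpha m_1$ and $d_2=\beta m_2$ with $\alpha+\beta=1$. Suppose that a null image obeying the bounds has a support $G$ with $|G|\le m_1m_2$. Then $d_1,d_2\ge1$.

Append generic columns to $A$ and $B$, and add to $G$ cells that each lie in a new row and a new column, until $|G|=m_1m_2$. The bounds on lines are preserved. The $m_1m_2$ matrices $a_ib_j^T$ with $(i,j)\in G$ are dependent, so $c\ge1$. Choose $M$ as above and write $P=m_2x$. Since $p_j\le g_j$, we have $x\le m_1$.

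Sum over the columns with $g_j>0$. The bound $g_j\le\alpha m_1$ and the Cauchy–Schwarz inequality give
$$\sum_jp_j(g_j-p_j)\le\alpha m_1\sum_j\Big(p_j-\frac{p_j^2}{g_j}\Big)\le\alpha m_1\Big(P-\frac{P^2}{m_1m_2}\Big)=\alpha m_2x(m_1-x).$$
Also $\sum_j(g_j-p_j)=m_2(m_1-x)$. Lemma 2 with $d=\beta m_2$ therefore yields
$$\xi\le t(m_1-t)-\frac{(m_1-x)(t-\alpha x)}{\beta}=(x-t)\,\theta,\qquad\text{where }\ \theta=t+\frac\alpha\beta(m_1-x)>0.$$
The equality uses $\alpha+\beta=1$. Together with Lemma 1, this gives
$$m_2(x-t)<\xi\le(x-t)\,\theta.$$
Since $\xi\ge0$, we have $x\ge t$, and the strict inequality excludes $x=t$. Dividing by $x-t$, we obtain $m_2<\theta<t+\frac\alpha\beta(m_1-t)$. That is,
$$\beta(m_2-t)<\alpha(m_1-t).$$

Now apply the same argument to the pair $(B,A)$, the transpose of $G$, and the annihilator $M^T$, which also has rank $t$. It gives $\alpha(m_1-t)<\beta(m_2-t)$, a contradiction. ∎

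## Appendix B. Proof of Theorem 2

Removing dense lines to reach an image with sparse lines is also a step in [9]. Here each removal lowers $m_1$ or $m_2$ by exactly one, so nothing is lost in the constants.

**Lemma 3.** *Let $(A,B)$ be generic. Suppose that a set $R$ of $\rho\le m_1$ rows and a set $C$ of $\gamma\le m_2$ columns form an inclusion-minimal cover of a null image $Z$. Then each row in $R$ has at least $\mu_2-\gamma$ nonzeros outside $C$, and each column in $C$ has at least $\mu_1-\rho$ nonzeros outside $R$. In particular, (3) holds.*

*Proof.* Let $\Pi$ be a linear map with kernel $\operatorname{span}\{b_j:j\in C\}$. Then
$$0=AZB^T\Pi^T=\sum_{i\in R}a_i\Big(\Pi\sum_{j\notin C}Z_{ij}b_j\Big)^T.$$
The vectors $a_i$ with $i\in R$ are independent. Hence $\sum_{j\notin C}Z_{ij}b_j\in\ker\Pi$ for each $i\in R$. By minimality, this sum has a nonzero coefficient. It therefore gives a nontrivial relation among columns of $B$, which must involve at least $\mu_2$ of them. At most $\gamma$ of those are in $C$. The claim for columns is symmetric, and the two claims count disjoint sets of cells. ∎

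*Proof of (a).* It suffices to find a cover with $\rho<\mu_1/2$ and $\gamma<\mu_2/2$, since Lemma 3 then applies to a minimal subcover. We use induction on $m_1+m_2$, allowing $m_1$ or $m_2$ to be zero. If $m_1=0$, then $w<\mu_2/2$, and the nonzero columns form such a cover. The case $m_2=0$ is symmetric.

Let $m_1,m_2\ge1$. Then $\mu_1\mu_2/2\le m_1m_2+1$, so $w\le m_1m_2$. By Theorem 1 with $d_i=m_i/2$, some row has more than $m_2/2$ nonzeros or some column has more than $m_1/2$. By symmetry, assume that row $i$ has at least $\mu_2/2$. Let $Z'$ be $Z$ with this row set to zero. Then $\|Z'\|_0<(\mu_1-1)\mu_2/2$.

Use the last row of $A$ to eliminate column $i$ from the other rows, and then discard the last row. The entries outside column $i$ remain algebraically independent jointly with $B$, because the old entries can be recovered from them, the last row and column $i$. Replace the zero column by a new generic one and call the result $A'$. The pair $(A',B)$ is generic with dimensions $(m_1-1,m_2)$, and $A'Z'B^T=0$.

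By induction, or trivially if $Z'=0$, the image $Z'$ is covered by fewer than $(\mu_1-1)/2$ rows and fewer than $\mu_2/2$ columns. Add row $i$ and pass to a minimal cover of $Z$. It has $\rho\le\mu_1/2\le m_1$ and $\gamma<\mu_2/2$. If $\rho=\mu_1/2$, then Lemma 3 gives $w\ge\mu_1\mu_2/2$, contrary to the hypothesis. Hence $\rho<\mu_1/2$. ∎

For (b), we differentiate a dependency, in the spirit of Connelly's argument for stresses [13]. We then move one vector within its orthogonality constraints, as Lovász, Saks and Schrijver do in [14].

**Lemma 4.** *Let $(A,B)$ be generic, let $Z$ be a null image supported in $G$, and let $M$ be any annihilator of $G$. Then $M^TAZ=0$.*

*Proof.* The solutions of $AZB^T=0$ supported in $G$ have a basis over the rational function field $\mathbb Q(A,B)$. By linearity, we may assume that $Z$ belongs to this basis. Differentiating with respect to the entry $B_{lj}$ gives
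$$A\dot ZB^T+AZe_je_l^T=0,$$
where $\dot Z$ is supported in $G$. Take the trace inner product with $M$. The first term vanishes, so $(AZe_j)^TMe_l=0$ for all $j$ and $l$. ∎

*Proof of (b).* Let $G$ be the support of $Z$, and use the notation of Appendix A. Here $c\ge m_1m_2-w+1\ge1$. For each row $i$, let $q_i=\dim\operatorname{span}\{Mb_j:(i,j)\in G\}$. We claim that
$$p_j+q_i\ge t\qquad\text{for all }(i,j)\in G. \tag{6}$$

Fix $(i,j)\in G$ and put
$$S=\operatorname{span}\{M^Ta_{i'}:i'\in I_j,\ i'\ne i\},\qquad E=\{v:v^TMb_{j'}=0\text{ for all }(i,j')\in G\}.$$
Since $Z_{ij}\neq0$, Lemma 4 gives $M^Ta_i\in S$.

Take $v\in E$ and a real number $\tau$ transcendental over $\mathbb Q(A,B,v)$. Replace $a_i$ by $a_i+\tau v$. The new pair is generic, because any polynomial relation among its entries would hold identically in $\tau$, and hence at $\tau=0$. The matrix $M$ is still an annihilator. By the rank principle applied to $G$ and to $G\setminus\{(i,j)\}$, the new pair also has a null image supported in $G$ that is nonzero at $(i,j)$. Lemma 4 now gives $M^T(a_i+\tau v)\in S$, and so $M^Tv\in S$.

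Thus $M^TE\subseteq S$. Since $K\subseteq E$ and $\dim E=m_1-q_i$, we have $\dim M^TE=t-q_i$. This proves (6).

Let $\nu$ be the largest number of cells of $G$ with no two in one line. Sum (6) over such a set of cells, and apply Lemma 1 and its transpose:
$$t\nu\le\sum_jp_j+\sum_iq_i\le2t(m_1+m_2-t)-2c.$$
Hence $\nu\le2(m_1+m_2)-2(t+c/t)\le2(m_1+m_2)-4\sqrt c$. By König's theorem, $\nu$ lines cover $Z$. In the square case the stated bound is less than
$$4\big(m-\sqrt{m^2-w}\big)=\frac{4w}{m+\sqrt{m^2-w}}\le\frac{4w}m.\qquad∎$$

## Appendix C. Proof of Theorem 3

The claimed minimum equals
$$w_0=\tfrac12\big[\mu_1\mu_2-(2d_1-\mu_1)(2d_2-\mu_2)\big]\le\tfrac12\mu_1\mu_2.$$
It is attained by (2) with rectangles of sizes $d_1\times(\mu_2-d_2)$ and $(\mu_1-d_1)\times d_2$. These obey the bounds on lines because $\mu_i-d_i\le d_i$.

Suppose that a null image obeying the bounds has $w<w_0$, and take the cover from Theorem 2(a). By symmetry, assume that it contains a row. That row shows that $\gamma\ge\mu_2-d_2\ge1$. A column of the cover then shows that $\rho\ge\mu_1-d_1$. Therefore
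$$0<\mu_1-2\rho\le2d_1-\mu_1,\qquad 0<\mu_2-2\gamma\le2d_2-\mu_2,$$
and (3) gives $w\ge w_0$, a contradiction. ∎

## Appendix D. Proof of Theorem 4

We need a standard fact about balanced edge colorings.

**Lemma 5.** *An image is a difference of two members of $\Sigma(s,k)$ if and only if it has at most $2s$ nonzeros, at most $2k$ of them in each line.*

*Proof.* Necessity is clear. For sufficiency, view the support as a bipartite graph on rows and columns. Split each vertex into at most $k$ vertices of degree at most two. The resulting graph is a union of paths and even cycles.

Color the edges of each component alternately with two colors. On the paths of odd length, alternate which color is in excess, so that the two color classes differ in size by at most one. Each class then has at most $s$ edges, and at most $k$ at each original vertex. Restricting the image to the two classes, and negating one part, gives the required difference. ∎

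By the rank principle, a set of cells that carries a null image for a generic pair does so for every pair. By Lemma 5, it therefore suffices to decide when a generic pair has a null image with at most $2s$ nonzeros, at most $2k$ in each line. If $\min(m_1,m_2)<2k$, such an image exists within a single line.

*(a)* If $2k\le m<4k$, Theorem 3 with $d_1=d_2=2k$ shows that identification is equivalent to $2s<4k(m+1-2k)$. This is the condition $m\ge2k+\lfloor s/(2k)\rfloor$.

Now let $m\ge4k$. If $2s\le m^2$, Theorem 1 gives identification. Otherwise $m^2+1\le2s\le2kn$, so we can choose $m^2+1$ cells from $2k$ cyclic diagonals, and these carry a null image. Together, the cases give (4).

*(b)* Let $m_1,m_2\ge2k$. If $m_1+m_2\le5k-1$, then both are less than $4k$. By Theorem 3, identification is then equivalent to
$$2k^2<2k(m_1+m_2+2-4k),$$
that is, to $m_1+m_2\ge5k-1$. If the sum is larger than $5k-1$, discard rows of $A$ and $B$ until it equals $5k-1$, keeping at least $2k$ rows of each. ∎

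## Appendix E. Proof of Theorem 5

Adding rows to $A$ or $B$ only shrinks the feasible set of $\mathcal P_0$. We may therefore prove recovery at the smallest stated value of $m$.

*(a)* Let $X\in\Sigma(s,k)$, and suppose that $X'\ne X$ is feasible with $\|X'\|_0\le\|X\|_0$. Then $Z=X-X'$ is a null image. Let $w=\|Z\|_0$, and let $f$ be the number of cells at which both $X$ and $Z$ are nonzero. We have $\|X'\|_0\ge(\|X\|_0-f)+(w-f)$, so $w\le2f$. Consequently, whenever $\sigma$ lines cover $Z$,
$$w\le2s\qquad\text{and}\qquad w\le2k\sigma. \tag{7}$$

If $s\ge32k^2$, then $m\ge8k$ and $w\le m^2$. Theorem 2(b) gives a cover with $\sigma<4w/m\le w/(2k)$, contradicting (7).

If $s\le4k^2$, then (4) gives $s<2k(\mu-2k)$. Hence
$$w<4k(\mu-2k)\le\mu^2/2. \tag{8}$$
Take the cover from Theorem 2(a), and put $\sigma=\rho+\gamma$, so that $0<\sigma<\mu$. By (3) and (7),
$$\sigma(\mu-\sigma/2)\le\mu\sigma-2\rho\gamma\le w\le2k\sigma.$$
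Thus $\sigma\ge2(\mu-2k)$. The function $\sigma(\mu-\sigma/2)$ increases on $[0,\mu]$, so $w\ge4k(\mu-2k)$, contradicting (8).

*(b)* Let $m=\lfloor3k/2\rfloor$, and let $G$ be the support of $X$. Then $\mu-k=\lfloor k/2\rfloor+1\ge2$, and
$$k^2+1<2k(\mu-k)\le\mu^2/2. \tag{9}$$

We first show that for a generic pair and any cell $e$, the set $G\cup\{e\}$ carries no null image. Otherwise Theorem 2(a) applies. Every line has at most $k+1$ nonzeros, and $\mu-k-1\ge1$, so the cover contains both a row and a column.

Let $R$ and $C$ be its sets of rows and columns. One of the disjoint sets $R\times C^c$ and $R^c\times C$ avoids $e$, say the first. A row in $R$ then gives $\gamma\ge\mu-k\ge2$. Some column in $C$ therefore avoids $e$, and it gives $\rho\ge\mu-k$. Now (3) yields
$$w\ge\tfrac12\big[\mu^2-(2k-\mu)^2\big]=2k(\mu-k),$$
which contradicts (9) because $w\le k^2+1$.

With probability one, the entries of $(A,B)$ are algebraically independent over the countable field $\mathbb Q(X)$. Assume this. Let $X'$ be feasible with a support $G'$ of size $|G'|\le|G|$. Let $T$ and $T'$ be the spans of the matrices $a_ib_j^T$ over $G$ and over $G'$. Then $AXB^T\in T'$.

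By the rank principle over $\mathbb Q(X)$, this inclusion persists when $(A,B)$ is replaced by $(AD_1,BD_2)$, for any diagonal sign matrices $D_1,D_2$. The replacement does not change $T'$, so $AD_1XD_2B^T\in T'$. Signed averages over $D_1$ and $D_2$ isolate each term $X_{ij}a_ib_j^T$, and hence $T\subseteq T'$.

The first step gives $\dim T=|G|\ge\dim T'$, so $T=T'$. It also shows that $a_ib_j^T\notin T$ for $(i,j)\notin G$. Thus $G'\subseteq G$, and independence over $G$ gives $X'=X$.

Finally, let $m<\lfloor3k/2\rfloor$. Then some support allowed in $\Sigma_k^2$ carries a null image for generic pairs, and hence for all pairs. If $m<k$, take $m+1$ cells of one column. If $m\ge k$, Theorem 3 with $d_1=d_2=k$ gives such a support with $2k(\mu-k)\le k^2$ cells. For any $X$ with exactly this support, subtracting a suitable multiple of the null image produces a sparser feasible point. ∎

## References

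[1] A. Eftekhari, M. Babaie-Zadeh, H. Abrishami Moghaddam, Two-dimensional random projection, Signal Processing (2011), doi:10.1016/j.sigpro.2011.01.002.

[2] S. Jokar, V. Mehrmann, Sparse representation of solutions of Kronecker product systems, arXiv:0902.4587.

[3] G. Dasarathy, P. Shah, B.N. Bhaskar, R. Nowak, Sketching sparse matrices, arXiv:1303.6544.

[4] O. Graia, Optimal deterministic fully sparse matrix multiplication, arXiv:2608.18496.

[5] J. Brakensiek, M. Dhar, J. Gao, S. Gopi, M. Larson, Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes, arXiv:2405.00778.

[6] M. Krivelevich, A. Lew, P. Michaeli, Minimum degree conditions for graph rigidity, arXiv:2412.14364.

[7] J. Haslegrave, P. Michaeli, A. Nixon, Rigidity of complements of bounded-degree graphs, arXiv:2609.05058.

[8] A. Leverrier, G. Zémor, Quantum Tanner codes, arXiv:2202.13641.

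[9] G. Kalachev, P. Panteleev, Two-sided robustly testable codes, arXiv:2206.09973.

[10] D. Donoho, M. Elad, Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell_1$ minimization, Proceedings of the National Academy of Sciences 100 (2003) 2197–2202.

[11] A. Schofield, General representations of quivers, Proceedings of the London Mathematical Society 65 (1992) 46–64.

[12] F.R.K. Chung, R.L. Graham, P. Frankl, J.B. Shearer, Some intersection theorems for ordered sets and graphs, Journal of Combinatorial Theory, Series A 43 (1986) 23–37.

[13] R. Connelly, Generic global rigidity, Discrete & Computational Geometry 33 (2005) 549–563.

[14] L. Lovász, M. Saks, A. Schrijver, Orthogonal representations and connectivity of graphs, Linear Algebra and its Applications 114/115 (1989) 439–454.
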